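# Polynomial tilts and finite determinacy of the Aubin property in multi-objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we ask which perturbations must be tested to guarantee that the solution set of a multi-objective problem is Lipschitz stable. The problems have $p$ locally Lipschitz objectives, finitely many locally Lipschitz inequality constraints, and a fixed closed ground set. Suppose that the strictly efficient solution map has the Aubin property at a given solution when polynomials of degree at most $4p+6$ are added to the objectives and constraints. We prove that it then has this property under all perturbations that are small in $C^{4p+6}$. No convexity, rank condition, or constraint qualification is required. Consequently, for smooth data on a fixed ground set, this stability of a local strictly efficient solution is decided by derivatives of order at most $4p+6$. Linear growth in $p$ is unavoidable: for $p\ge3$, degree $2p-3$ does not suffice. Stability under linear tilts alone is not determined even by the full Taylor series of an unconstrained smooth problem.

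**Keywords** Multi-objective programming · Aubin property · Tilt-stability · Polynomial perturbation · Finite determinacy

**Mathematics Subject Classification** 90C29 · 90C31 · 49J53

## 1 Introduction

A basic principle of perturbation analysis, going back to Robinson [19], is that stability under a small family of model perturbations implies stability under all smooth ones; see [3, 6]. It explains the role of *tilt-stability*, introduced by Poliquin and Rockafellar [17] and extended to *full-stability* by Levy et al. [13]. For one objective on a fixed feasible set, stability under linear terms is equivalent to uniform quadratic growth [7], and this growth absorbs any term with a small $C^2$ norm.

Sadeghi and Mirdehghan [21] proposed a multi-objective version of tilt-stability. Rahimi and Soleimani-damaneh [18] then defined *L-stability* as the Aubin property of the strictly efficient solutions of $f(x)-Cx$ with respect to the matrix $C$. They obtained necessary conditions and sufficient conditions for it under convexity. Their definition raises two questions. Are linear tilts still an adequate test when there are several objectives? Can stability be recognized from finitely many derivatives at the solution?

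The closest result known to us is due to Bianchi et al. [2]. For convex $C^{1,1}$ objectives, they showed that the Aubin property under a common tilt survives the addition of one small function to all objectives, provided that the new objectives are convex. Their proof describes the solution set by first-order conditions, which is impossible without convexity. The work of Smale [22], de Melo [4], and Wan [23] allows nonconvexity, but concerns the structure and persistence of Pareto sets of typical smooth mappings. Recent sensitivity formulas for efficient solution maps [1] assume an error bound.

On the second question, there are negative results already for one objective. Tilt-stability has no pointbased second-order characterization under the Mangasarian–Fromovitz condition alone [10]. Strong Lipschitz stability of stationary solutions is not determined by derivatives of any fixed order [12].

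We answer both questions. Linear tilts are not adequate, and no degree independent of the number $p$ of objectives is adequate. However, *polynomial tilts of degree $4p+6$ always suffice*. For locally Lipschitz data, the Aubin property under these tilts of the objectives and inequality constraints implies the Aubin property under all $C^{4p+6}$-small perturbations, with an estimate in the $C^2$ norm (Theorem 1). The degree is independent of the numbers of variables and constraints.

It follows that this stability of a local strictly efficient solution is determined by derivatives of order at most $4p+6$ when the data are smooth and the ground set is fixed (Theorem 2). This parallels Mather's theorem that stable map germs into $\mathbb R^p$ are $(p+1)$-determined [14]. For smooth data, the stability in question is exactly L-stability holding uniformly over nearby problems (Theorem 3). For $p\ge3$, the least adequate degree lies between $2p-2$ and $4p+6$ (Theorem 4). We do not determine its exact value.

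The main difficulty is that efficiency compares a point with all its competitors, so a Taylor polynomial at the point cannot replace the perturbation. We show that, along a generic segment of problems, the relevant competitors of every solution concentrate near $2p+2$ points. The perturbation is then replaced by a polynomial majorant which interpolates it at those points and at the unknown new solution.

Section 2 fixes the notation, and Sect. 3 develops the tools. The main results are proved in Sect. 4. Section 5 contains the counterexamples and lower bounds.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm and $d(x;S)$ for the distance to $S$, with $d(x;\emptyset)=\infty$. Open and closed balls are denoted by $\mathbb B(x;r)$ and $\mathbb B[x;r]$, and $\mathbb B_n:=\mathbb B[0;1]$. The relations $\leqq$ and $<$ between vectors hold in every component. The vector of ones is $e$, and $e_j$ is the $j$-th unit vector.

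Consider the problem

$$
\min\ (f_1(x),\dots,f_p(x))\quad s.t.\quad f_{p+1}(x)\le0,\ \dots,\ f_{p+m}(x)\le0,\quad x\in X, \tag{1}
$$

where $p\ge1$ and $m\ge0$. **Throughout, $X\subseteq\mathbb R^n$ is closed and $f=(f_1,\dots,f_{p+m})$ is locally Lipschitz on $X$.** All components of $f$ will be perturbed, while $X$ stays fixed.

Fix $\bar x\in X$ and $\delta\in(0,1]$, and put $B:=\mathbb B[\bar x;\delta]$ and $K:=X\cap B$. For a continuous $g:K\to\mathbb R^{p+m}$, set

$$
\hat g(x):=(g_1(x),\dots,g_p(x),0,\dots,0).
$$

A point $x\in K$ is *feasible* for $g$ if $g(x)\leqq\hat g(x)$. Define

$$
\begin{aligned}
M(g)&:=\{x\text{ feasible}:\ \text{no }y\in K\setminus\{x\}\text{ satisfies }g(y)\leqq\hat g(x)\},\\
W(g)&:=\{x\text{ feasible}:\ \text{no }y\in K\text{ satisfies }g(y)<\hat g(x)\}.
\end{aligned}
$$

Thus $M(g)$ is the strictly efficient set on $K$, and $M(g)\subseteq W(g)$. For $m=0$, $W(g)$ is the weakly efficient set. The point $\bar x$ is a *local strictly efficient solution* of (1) if $\bar x\in M(f)$ for some $\delta$.

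Let $C^k$ be the space of restrictions to $B$ of $k$ times continuously differentiable maps $\mathbb R^n\to\mathbb R^{p+m}$. Using operator norms for derivatives, put

$$
\|\varphi\|_k:=\max\{\|D^r\varphi_i(y)\|:\ 0\le r\le k,\ 1\le i\le p+m,\ y\in B\}.
$$

The polynomial maps of degree at most $k$ form a subspace $\mathcal P_k$.

**Lemma 1** *Let $g,h,g_\nu$ be continuous on $K$, with $g_\nu\to g$ uniformly.*

*(i) If $x_\nu\in W(g_\nu)$ and $x_\nu\to x$, then $x\in W(g)$.*

*(ii) If $x\in W(g)$, $h\geqq g$, and $h(x)=g(x)$, then $x\in W(h)$. If also $h>g$ on $K\setminus\{x\}$, then $x\in M(h)$.*

*(iii) If $x\in M(g)$, $x_\nu\to x$, and $g_\nu(y_\nu)\leqq\hat g_\nu(x_\nu)$, then $y_\nu\to x$.*

*(iv) If $x\in M(g)$ is feasible for every $g_\nu$, then there are $x_\nu\in W(g_\nu)$ with $x_\nu\to x$.*

**Proof** Parts (i) and (ii) follow from the definitions. In (iii), each cluster point $y$ of $\{y_\nu\}$ satisfies $g(y)\leqq\hat g(x)$, so $y=x$. For (iv), let $x_\nu$ minimize $\max_{i\le p}(g_{\nu,i}(\cdot)-g_{\nu,i}(x))$ over the points feasible for $g_\nu$. Then $x_\nu\in W(g_\nu)$ and $g_\nu(x_\nu)\leqq\hat g_\nu(x)$, so (iii) applies. □

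## 3 Some tools from variational analysis and approximation theory

A set-valued mapping $F$ has the *Aubin property* around $(\bar u,\bar x)\in graph\,F$ if there are $L>0$ and a neighborhood $\mathcal U$ of $\bar x$ such that

$$
F(u)\cap\mathcal U\subseteq F(u')+L|u-u'|\mathbb B_n
$$

for all $u,u'$ near $\bar u$. For a closed-graph mapping between finite-dimensional spaces, the Mordukhovich criterion [20, Theorem 9.40] states that this is equivalent to $D^*F(\bar u,\bar x)(0)=\{0\}$. Here $D^*$ is the limiting coderivative.

The next lemma is a form of the set-valued contraction principle [5].

**Lemma 2** *Let $x\in K$ and $r>0$. Let the continuous maps $g_z$ depend continuously, in the uniform norm, on $z\in K\cap\mathbb B[x;r]$. Assume that $d(x;W(g_x))\le r/2$, and that*

$$
d(z;W(g_z))\le\tfrac12|z-z'|\quad\text{whenever }z,z'\in K\cap\mathbb B[x;r]\text{ and }z\in W(g_{z'}).
$$

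*Then $z\in W(g_z)$ for some $z\in K\cap\mathbb B[x;r]$.*

**Proof** Put $z_0=x$, and let $z_{\nu+1}$ be a point of $W(g_{z_\nu})$ nearest to $z_\nu$. Inductively, $|z_{\nu+1}-z_\nu|\le2^{-\nu-1}r$. Apply Lemma 1(i) to the limit. □

**Lemma 3** *Let $g_s=g+s\chi$, with $g,\chi$ continuous, and let $x_0\in W(g_0)$ and $\ell>0$. Suppose that, for each $s\in[0,1)$ and $x\in W(g_s)\cap\mathbb B[x_0;\ell s]$, we have $d(x;W(g_{s+t}))\le\ell t$ for all small $t>0$. Then $d(x_0;W(g_1))\le\ell$.*

**Proof** The pairs $(s,x)$ with $s\in[0,1]$ and $x\in W(g_s)\cap\mathbb B[x_0;\ell s]$ form a nonempty compact set. By the hypothesis, the largest $s$ occurring in it is $1$. □

Next, we construct polynomial majorants by Kergin interpolation [11].

**Lemma 4** *Let $k=2N+2$. There is $c>0$ with the following property. For all $\varphi\in C^k$ and $y_1,\dots,y_N\in B$, there are $\pi_z\in\mathcal P_k$, $z\in B$, such that*

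$$
0\leqq\pi_z(y)-\varphi(y)\leqq2\|\varphi\|_k\,|y-z|^2\prod_{j=1}^N|y-y_j|^2\,e,\qquad y\in B, \tag{2}
$$

$$
\|\pi_z\|_k\le c\|\varphi\|_k,\qquad\|\pi_z-\pi_{z'}\|_k\le c\|\varphi\|_k|z-z'|. \tag{3}
$$

**Proof** Let $\int_{[a_0,\dots,a_r]}u$ denote the integral of $u(a_0+\sum_i s_i(a_i-a_0))$ over $\{s\in\mathbb R^r:s\geqq0,\ \sum_i s_i\le1\}$. For $r=0$ it means $u(a_0)$. For arbitrary, possibly repeated, nodes $a_0,\dots,a_{k-1}\in B$, Micchelli's formula [15] reads

$$
\begin{aligned}
\varphi(y)={}&\sum_{r=0}^{k-1}\int_{[a_0,\dots,a_r]}D^r\varphi(\cdot)(y-a_0,\dots,y-a_{r-1})\\
&+\int_{[a_0,\dots,a_{k-1},y]}D^k\varphi(\cdot)(y-a_0,\dots,y-a_{k-1}).
\end{aligned}
$$

Take the nodes $y_1,y_1,\dots,y_N,y_N,z,z$, and denote the sum in the first line by $I_z(y)$. Each component of the remainder has absolute value at most $\|\varphi\|_k|y-z|^2\prod_j|y-y_j|^2$. Hence

$$
\pi_z(y):=I_z(y)+\|\varphi\|_k|y-z|^2\prod_j|y-y_j|^2\,e
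$$

satisfies (2). The polynomial $I_z$ involves only derivatives of $\varphi$ of order less than $k$. These are bounded by $\|\varphi\|_k$ and are Lipschitz with that constant, which gives (3). □

In view of (2), we measure a compact set $S\subseteq K$ by

$$
\tau_N(S):=\min_{y_1,\dots,y_N\in B}\ \max_{y\in S}\ \prod_{j=1}^N|y-y_j|,\qquad\tau_N(\emptyset):=0.
$$

This quantity is monotone in $S$. Let $\Sigma_N$ be the open unit ball, with Lebesgue measure, in the coefficient space of real polynomials on $\mathbb R^n$ of degree at most $N$.

The following estimate is in the spirit of the isolation lemma [16] and of cap-covering arguments in convex geometry [8]. Its first step is Fekete's classical argument [9].

**Lemma 5** *Let $N\ge1$. There is $c>0$ such that, for every continuous $F:K\to\mathbb R$ and all $t,\tau>0$, the set of $\sigma\in\Sigma_N$ satisfying*

$$
F+\sigma\ge-t\ \text{ on }K,\qquad\tau_N(\{y\in K:F(y)+\sigma(y)\le t\})\ge\tau \tag{4}
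$$

*has outer measure at most $c(t/\tau)^{N+1}$.*

**Proof** Suppose that (4) holds, and let $S$ be the sublevel set in it. Then $S$ has more than $N$ points. Choose $y_0,\dots,y_N\in S$ maximizing $\prod_{a<b}|y_a-y_b|$. Each $y_a$ maximizes $\prod_{b\ne a}|y-y_b|$ over $y\in S$, so $\prod_{b\ne a}|y_a-y_b|\ge\tau$. Multiplying these inequalities gives

$$
\prod_{a<b}|y_a-y_b|\ge\tau^{(N+1)/2}.
$$

For any $\binom{N+1}2$ unit vectors, some unit vector is orthogonal to none of them. By compactness, there are a finite set $\mathcal D$ of unit vectors and $c_0>0$, depending only on $n$ and $N$, such that some $d\in\mathcal D$ satisfies

$$
\prod_{a<b}|\langle d,y_a-y_b\rangle|\ge\Delta:=c_0\tau^{(N+1)/2}.
$$

Put $\Phi(y):=(1,\langle d,y\rangle,\dots,\langle d,y\rangle^N)$. The last product is the Vandermonde determinant $|\det(\Phi(y_0),\dots,\Phi(y_N))|$.

Fix $d$. Write $\sigma=\langle v,\Phi\rangle+\sigma'$, with $\sigma'$ in a bounded part of a complementary subspace, and absorb $\sigma'$ into $F$. Let $A$ be the set of $v\in\mathbb R^{N+1}$ for which there are $y_0,\dots,y_N\in K$ with

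$$
F+\langle v,\Phi\rangle\ge-t\text{ on }K,\qquad F(y_a)+\langle v,\Phi(y_a)\rangle\le t\ \ \forall a,\qquad|\det(\Phi(y_a))_a|\ge\Delta. \tag{5}
$$

By Fubini's theorem, it suffices to show that $\operatorname{vol}A\le c_1t^{N+1}/\Delta^2$, with $c_1$ independent of $F$.

Let $Z$ consist of the pairs $(v,z)$ such that $z=\sum_a\lambda_a\Phi(y_a)$ for some $\lambda_a\in[1,2]$ and some points $y_a$ satisfying (5). The set $Z$ is closed, and $z$ ranges over a bounded set independent of $F$. For each $v\in A$, the section $\{z:(v,z)\in Z\}$ has volume at least $\Delta$.

Now fix $(v,z)\in Z$, represented by $y_a,\lambda_a$. Let $(v',z)\in Z$ be represented by $y'_a,\lambda'_a$. By (5),

$$
\beta_a:=\langle v'-v,\Phi(y_a)\rangle\ge-2t,\qquad\langle v'-v,\Phi(y'_a)\rangle\le2t.
$$

The two representations of $z$ give $\sum_a\lambda_a\beta_a=\langle v'-v,z\rangle\le4(N+1)t$. Hence $0\le\beta_a+2t\le8(N+1)t$ for every $a$. So the section $\{v':(v',z)\in Z\}$ has volume at most $(8(N+1)t)^{N+1}/\Delta$.

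Computing $\operatorname{vol}Z$ in both orders yields $\Delta\operatorname{vol}A\le c_1t^{N+1}/\Delta$, as required. □

From now on, $N:=2p+2$ and $k_p:=2N+2=4p+6$. For $x\in W(g)$, consider the set of near competitors

$$
S_t(g,x):=\{y\in K:\ g(y)\leqq\hat g(x)+te\}.
$$

We call $x$ *thin* for $g$ if $\tau_N(S_t(g,x))^2=o(t)$ as $t\downarrow0$.

**Lemma 6** *Let $g,\chi$ be continuous on $K$. For almost every $\sigma\in\Sigma_N$, the maps $g_s:=g+s\chi+\sigma e$ have the following property: for every $s\in[0,1]$, every $x\in W(g_s)$ is thin for $g_s$.*

**Proof** For $b\in\mathbb R^p\times\{0_m\}$, put

$$
F_{s,b}:=\max_{i\le p+m}(g_i+s\chi_i-b_i).
$$

If $x\in W(g_s)$ and $b=\hat g_s(x)$, then $F_{s,b}+\sigma\ge0$ on $K$ and $S_t(g_s,x)=\{F_{s,b}+\sigma\le t\}$. These pairs $(s,b)$ lie in a bounded subset of $\mathbb R^{p+1}$ independent of $\sigma\in\Sigma_N$.

For $t\in(0,1)$, choose $O(t^{-p-1})$ continuous functions such that each relevant $F_{s,b}$ is uniformly within $t$ of one of them, say $F$. Then $F+\sigma\ge-2t$ and $S_t(g_s,x)\subseteq\{F+\sigma\le2t\}$.

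Let $\gamma:=1/(8p+12)$. By Lemma 5, the set of $\sigma$ for which $\tau_N(S_t(g_s,x))\ge t^{1/2+\gamma}$ for some $s$ and some $x\in W(g_s)$ has outer measure

$$
O\big(t^{-p-1}\,t^{(1/2-\gamma)(2p+3)}\big)=O(t^{1/4}).
$$

These bounds are summable over $t=2^{-\nu}$. By the Borel–Cantelli lemma and monotonicity in $t$, almost every $\sigma$ satisfies $\tau_N(S_t(g_s,x))^2=O(t^{1+2\gamma})$ for all $s$ and all $x\in W(g_s)$. □

## 4 L-stability of higher degree and smooth stability

We now enlarge the class of perturbations used in [18].

**Definition 1** Let $\mathcal E$ be $\mathcal P_k$ with $k\ge1$, or $C^k$ with $k\ge2$. Suppose that there are $\delta,\epsilon,L>0$ such that $\bar x\in M(f)$ and

$$
M(f+\varphi)\cap\mathbb B(\bar x;\epsilon)\subseteq M(f+\psi)+L\|\varphi-\psi\|_2\,\mathbb B_n \tag{6}
$$

for all $\varphi,\psi\in\mathcal E$ with $\|\varphi\|_k,\|\psi\|_k<\epsilon$. Then $\bar x$ is called

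- *L-stable of degree $k$*, if $\mathcal E=\mathcal P_k$;
- *$C^k$-stable*, if $\mathcal E=C^k$;
- *smoothly stable*, if $\mathcal E=C^{k_p}$.

For $m=0$, L-stability of degree one is L-stability in the sense of [18, Definition 6].

By Lemma 1(iii), decreasing $\delta$ does not change $M(g)$ near $\bar x$ when $g$ is near $f$. So L-stability of degree $k$ depends only on the data near $\bar x$, and it can be tested with any radius for which $\bar x\in M(f)$.

**Lemma 7** *Let $k\ge2$, let $\mathcal E$ be $\mathcal P_k$ or $C^k$, and let $\bar x\in M(f)$. Consider the inequality*

$$
d(x;W(f+\psi))\le L\|\varphi-\psi\|_2 \tag{7}
$$

*for $\varphi,\psi\in\mathcal E$ with $\|\varphi\|_k,\|\psi\|_k<\epsilon$. Up to a change of $L$ and $\epsilon$, (6) is equivalent to each of the following.*

*(a) Inequality (7) holds for all $x\in M(f+\varphi)\cap\mathbb B(\bar x;\epsilon)$.*

*(b) Inequality (7) holds for all $x\in W(f+\varphi)\cap\mathbb B(\bar x;\epsilon)$.*

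**Proof** Clearly, (6) implies (a). If $x\in W(f+\varphi)$, then $x\in M(f+\varphi+t|\cdot-x|^2e)$ for all $t>0$, by Lemma 1(ii). Letting $t\downarrow0$ shows that (a) implies (b).

Assume (b), and let $x\in W(f+\psi)\cap\mathbb B(\bar x;\epsilon)$. For small $t>0$, Lemma 2 applies to $g_z:=f+\psi-t|\cdot-z|^2e$ with $r=8Lt$. The resulting point belongs to $M(f+\psi)$ by Lemma 1(ii). Thus every point of $W(f+\psi)\cap\mathbb B(\bar x;\epsilon)$ is a limit of points of $M(f+\psi)$. This gives (6) with the constant $2L$ and a smaller $\epsilon$. □

For instance, if $m=0$, $X$ is convex, and all objectives are strongly convex, then (b) holds for $\mathcal E=C^2$. Indeed, $x$ minimizes a weighted sum of the components of $f+\varphi$, and we can use the same weights for $f+\psi$.

The following theorem is our main result.

**Theorem 1** *Let $X$ be closed, let $f$ be locally Lipschitz on $X$, and let $\bar x\in M(f)$. For every $k\ge k_p=4p+6$, the following are equivalent.*

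*(i) $\bar x$ is L-stable of degree $4p+6$.*

*(ii) $\bar x$ is $C^k$-stable.*

*(iii) The mapping $\mathcal W:\mathcal P_{4p+6}\rightrightarrows\mathbb R^n$, $\mathcal W(\pi):=W(f+\pi)$, satisfies $D^*\mathcal W(0,\bar x)(0)=\{0\}$.*

**Proof** The graph of $\mathcal W$ is closed by Lemma 1(i). So (i) and (iii) are equivalent by Lemma 7 and the Mordukhovich criterion. Since all norms on $\mathcal P_{k_p}$ are equivalent, (ii) implies (i). It remains to derive (ii) from (i), and it suffices to do so for $k=k_p$.

Let $L,\epsilon$ be as in Lemma 7(b) for $\mathcal E=\mathcal P_k$. With $c$ from Lemma 4, choose $\eta>0$ such that $c\eta\le\epsilon/2$ and $Lc\eta\le1/4$.

*Claim.* Let $g=f+\varphi$ with $\varphi\in C^k$ and $\|\varphi\|_k<\eta$. Let $x\in W(g)\cap\mathbb B(\bar x;\epsilon)$ be thin for $g$, and let $\|\chi\|_2\le1$. Then

$$
d(x;W(g+t\chi))\le14Lt\quad\text{for all small }t>0. \tag{8}
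$$

*Proof of the claim.* For $z\in B$, define

$$
q_z(y):=\chi(z)+D\chi(z)(y-z)-|y-z|^2e.
$$

As $\delta\le1$, we have $\|q_z\|_k\le7$ and $\|q_z-q_{z'}\|_k\le7|z-z'|$. Taylor's formula gives

$$
q_z(y)+\tfrac12|y-z|^2e\leqq\chi(y),\qquad y\in B. \tag{9}
$$

Let $\Lambda$ be a Lipschitz constant of the components of $g$ on $K$, and put $R:=14L\Lambda+2$. Fix a small $t>0$, and set $S:=S_{Rt}(g,x)$. Since $x$ is thin, there are $y_1,\dots,y_N\in B$ such that $2\eta\prod_j|y-y_j|^2\le t/2$ on $S$. Let $\pi_z$ be the polynomials given by Lemma 4 for these points. By (2) and (9),

$$
\pi_z(y)+tq_z(y)\leqq\varphi(y)+t\chi(y),\qquad y\in S,\ z\in B. \tag{10}
$$

We apply Lemma 2 to $g_z:=f+\pi_z+tq_z$ with $r=14Lt$. For small $t$,

$$
\mathbb B[x;r]\subseteq\mathbb B(\bar x;\epsilon),\qquad\|\pi_z+tq_z\|_k<\epsilon,\qquad L(c\eta+7t)\le\tfrac12.
$$

Since $\pi_x\geqq\varphi$ with equality at $x$, we have $x\in W(f+\pi_x)$. Therefore (7) gives $d(x;W(g_x))\le7Lt$. The second hypothesis of Lemma 2 follows from (3) and (7). We obtain $z\in W(g_z)$ with $|z-x|\le14Lt$.

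Put $h:=g+t\chi$. Then $h(z)=g_z(z)$, so $z$ is feasible for $h$. Suppose that $h(y)<\hat h(z)$ for some $y\in K$. Then

$$
g(y)\leqq\hat g(z)+2te\leqq\hat g(x)+Rte,
$$

so $y\in S$. By (10), $g_z(y)\leqq h(y)<\hat h(z)=\hat g_z(z)$, contradicting $z\in W(g_z)$. Hence $z\in W(h)$, and the claim is proved.

Now choose $\epsilon'\in(0,\eta)$ with $(1+28L)\epsilon'<\epsilon$. Take distinct $\varphi,\psi\in C^k$ with $\|\varphi\|_k,\|\psi\|_k<\epsilon'$, and let $x\in M(f+\varphi)\cap\mathbb B(\bar x;\epsilon')$. By Lemma 6, there are $\sigma_\nu\to0$ in $\Sigma_N$, with $\sigma_\nu(x)<0$, such that all points of $W(g^\nu_s)$ are thin for

$$
g^\nu_s:=f+\varphi+s(\psi-\varphi)+\sigma_\nu e,\qquad s\in[0,1].
$$

The point $x$ is feasible for $g^\nu_0$. So Lemma 1(iv) gives $x_\nu\in W(g^\nu_0)$ with $x_\nu\to x$.

Put $\ell:=14L\|\psi-\varphi\|_2$. For large $\nu$, we have $\|g^\nu_s-f\|_k<\eta$ for all $s$, and $\mathbb B[x_\nu;\ell]\subseteq\mathbb B(\bar x;\epsilon)$. The claim, with $\chi=(\psi-\varphi)/\|\psi-\varphi\|_2$, verifies the hypothesis of Lemma 3. Hence $d(x_\nu;W(g^\nu_1))\le\ell$. Passing to the limit by compactness and Lemma 1(i), we get

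$$
d(x;W(f+\psi))\le14L\|\psi-\varphi\|_2.
$$

This is Lemma 7(a) for $\mathcal E=C^k$, so (ii) holds. □

Thus a single finite-dimensional parametrization controls all smooth ones.

**Corollary 1** *A point $\bar x\in M(f)$ is L-stable of degree $4p+6$ if and only if $u\mapsto M(f+\varphi(\cdot,u))$ has the Aubin property around $(0,\bar x)$ for every $d$ and every $C^{4p+6}$ map $\varphi:\mathbb R^n\times\mathbb R^d\to\mathbb R^{p+m}$ with $\varphi(\cdot,0)=0$.*

**Proof** The map $u\mapsto\varphi(\cdot,u)$ is continuous into $C^{k_p}$ and locally Lipschitz into $C^2$, so Theorem 1 gives one implication. For the other, take the coefficients of a polynomial as the parameter. □

Next, we show that terms of order greater than $4p+6$ do not affect smooth stability, as long as the point remains a solution.

**Theorem 2** *Let $\tilde f=f+\theta$, where $\theta$ is $C^{4p+6}$ near $\bar x$ and $D^j\theta(\bar x)=0$ for $0\le j\le4p+6$. Assume that $\bar x$ is a local strictly efficient solution for both $f$ and $\tilde f$. Then it is smoothly stable for $f$ if and only if it is smoothly stable for $\tilde f$.*

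**Proof** Let $\bar x=0$ and $k=k_p$. By symmetry, we may assume smooth stability for $f$. Choose smooth functions $\alpha,\beta:\mathbb R^n\to[0,1]$ such that

- $\alpha=1$ for $|y|\le2$, and $\alpha=0$ for $|y|\ge3$;
- $\beta=0$ for $|y|\le1$, and $\beta=1$ for $|y|\ge2$.

For small $r>0$, set

$$
\mu_r:=\max_{|y|\le3r}|\theta(y)|,\qquad\varphi_r(y):=\alpha(y/r)\theta(y)+\mu_r\beta(y/r)e.
$$

Since $\|D^j\theta(y)\|=o(|y|^{k-j})$ for $j\le k$, Leibniz' rule gives $\|\varphi_r\|_k\to0$.

We have $f+\varphi_r\geqq\tilde f$ for $|y|\le2r$, and $f+\varphi_r\geqq f$ for $|y|\ge2r$. All three maps agree at $0$. Hence $0\in M(f+\varphi_r)$ for small $r$. By (6), the origin is then L-stable of degree $k$ for $f+\varphi_r$. This map equals $\tilde f$ near $0$, so the same is true for $\tilde f$. Apply Theorem 1. □

In particular, a pointbased criterion exists without any qualification condition. Write $j^kf(\bar x)$ for the list of derivatives of orders $0,\dots,k$ at $\bar x$.

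**Corollary 2** *Let $X$ be closed and semi-algebraic, and fix $\bar x,p,m$. There is a semi-algebraic set $\mathcal S$ with the following property. If $f$ is $C^{4p+8}$ near $\bar x$ and $\bar x$ is a local strictly efficient solution, then $\bar x$ is smoothly stable if and only if $j^{4p+6}f(\bar x)\in\mathcal S$.*

**Proof** Let $k=k_p$. Let $\mathcal S$ consist of the jets $j^kP(\bar x)$ of those $P\in\mathcal P_{k+2}$ for which $\bar x$ is L-stable of degree $k$. This definition quantifies over finitely many real variables, so $\mathcal S$ is semi-algebraic by the Tarski–Seidenberg theorem. If $j^kf(\bar x)\in\mathcal S$, then Theorems 1 and 2 give smooth stability.

Conversely, let $T$ be the Taylor polynomial of $f$ of degree $k+1$. For large $A$, the polynomial $P:=T+A|\cdot-\bar x|^{k+2}e$ satisfies $P\geqq f$ near $\bar x$. Thus $\bar x$ is a local strictly efficient solution for $P$. If $\bar x$ is smoothly stable for $f$, then it is so for $P$ by Theorem 2. Hence $j^kf(\bar x)=j^kP(\bar x)\in\mathcal S$. □

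The set $\mathcal S$ is obtained by quantifier elimination, and we do not give a closed formula for it. The next theorem relates smooth stability to the original notion of [18].

**Theorem 3** *Let $k\ge2$, $f\in C^k$, and $\bar x\in M(f)$. Then $\bar x$ is $C^k$-stable if and only if there are $L,\epsilon>0$ such that (6) holds for all $\varphi,\psi\in C^k$ with $\|\varphi\|_k,\|\psi\|_k<\epsilon$ and $\varphi-\psi$ affine.*

**Proof** Only sufficiency needs a proof. Add $t|\cdot-x|^2e$ to both $\varphi$ and $\psi$, and let $t\downarrow0$. By Lemma 1(i) and (ii), the estimate in Lemma 7(b) holds whenever $\varphi-\psi$ is affine. We use this estimate to produce a concave perturbation.

Let $\|g-f\|_k<\epsilon/2$ and $x\in W(g)\cap\mathbb B(\bar x;\epsilon/2)$. The constants below do not depend on $g,x,t$. Fix $j\le n$, and put

$$
s(y):=y_j-x_j,\qquad G:=\hat g(x)+(1+\eta s)(g-\hat g(x)).
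$$

Here $\eta\in(0,1/4]$ is a constant so small that $\|G-g\|_k<\epsilon/4$. Since $1/2\le1+\eta s\le3/2$ on $B$, we have $x\in W(G)$.

For small $t>0$, put $H:=G+tse$. There is $x'\in W(H)$ with $|x'-x|\le2Lt$. The vector $b:=\hat H(x')-\hat g(x)$ satisfies $|b|\le c_1t$, with $c_1$ independent of $\eta$. We also require $\eta c_1\le1/2$. A direct calculation gives

$$
H-\hat H(x')=(1+\eta s)\big(g+\zeta-\hat g(x)-b\big),\qquad\zeta:=\frac{s}{1+\eta s}(te+\eta b).
$$

Consequently, $x'\in W(g+\zeta)$. The map $\zeta$ depends only on $y_j$, and $\partial_j^2\zeta_i\le-\eta t/4$ for all $i$.

Repeat this step for $j=1,\dots,n$, each time starting from the new map and the new point. Let $\zeta$ now denote the sum of the $n$ perturbations. For small $t$, we obtain $x'\in W(g+\zeta)$ with

$$
|x'-x|\le2nLt,\qquad\|\zeta\|_k\le c_2t,\qquad D^2\zeta_i\preceq-\tfrac{\eta t}4I.
$$

Let $\|\chi\|_2\le\eta/4$. The components of $t\chi-\zeta$ are convex on $B$, so this map majorizes its affine tangent $a_z$ at any $z\in B$. Moreover, $\|a_z\|_2\le c_3t$ and $\|a_z-a_{z'}\|_2\le c_3t|z-z'|$. Lemma 2 gives $z\in W(g+\zeta+a_z)$ with $|z-x'|\le2Lc_3t$. By Lemma 1(ii), $z\in W(g+t\chi)$.

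Thus $d(x;W(g+t\chi))\le2L(n+c_3)t$ for small $t$. Lemma 3 now yields Lemma 7(b) for $\mathcal E=C^k$, on a smaller neighborhood. □

## 5 Lower bounds for the degree

We first show that Theorems 1 and 2 fail for linear tilts, even for an unconstrained quadratic problem. A $C^\infty$ function is *flat* if it vanishes at $0$ together with all its derivatives.

**Example 1** Let $x=(u_1,u_2,z)\in X=\mathbb R^3$ and $m=0$. Write $u_3:=-u_1-u_2$, and consider

$$
f(x):=(u_1,\ u_2,\ u_3+z^2,\ u_3+u_1z,\ u_3+u_2z,\ u_3+u_3z).
$$

We show that $\bar x=0$ is L-stable of degree one, and that it loses this property when suitable flat functions $\phi_i(z)$ are added to $f_{3+i}$, $i=1,2,3$. In both problems, the first three objectives make $0$ strictly efficient.

*Reduction to a line.* Let $g$ be a small tilt, with matrix $C$, of either problem. The common kernel of the linear forms $g_1,g_2$ is spanned by a vector $d=(c_1,c_2,1)$ depending smoothly on $C$.

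Suppose that $x$ is near $0$, $y\ne x$, and $g(y)\leqq g(x)$. By Lemma 1(iii), $y$ is near $0$. Write $y=x+hd+(w,0)$ with $w\in\mathbb R^2$. The first two inequalities give $-w_1-w_2\ge|w|/2$. The $u$-gradients of $g_3,\dots,g_6$ are close to $(-1,-1)$, so

$$
g_i(y)\ge g_i(x+hd)+|w|/4,\qquad i\ge3.
$$

Hence $h\ne0$ and $g(x+hd)\leqq g(x)$. It therefore suffices to test competitors on the line $x+\mathbb Rd$.

*Stability.* For tilts of $f$, put $c_3:=-c_1-c_2$. Then

$$
g_3(x+hd)-g_3(x)=h(h-b),\qquad g_{3+i}(x+hd)-g_{3+i}(x)=hP_i(h),
$$

where $b=-2z+\gamma_0(C)$ and $P_i(h)=u_i+c_i(z+h)+\gamma_i(C)$. The functions $\gamma_i$ are smooth and vanish at $0$. Let $J$ be the closed segment between $0$ and $b$, with $0$ removed. Then $x\in M(g)$ exactly when the three intervals $\{h\in J:bP_i(h)\le0\}$ have empty intersection. In that case, by Helly's theorem, two of them are disjoint, say those with indices $i,j$.

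For another small matrix $C'$, change $z$ by $O(|C-C'|)$ so that $b$ is unchanged. Change both $u_i$ and $u_j$ by $\operatorname{sign}(b)A|C-C'|$, where $A$ is a sufficiently large fixed constant. Then $bP_i$ and $bP_j$ do not decrease on $J$. The new point is strictly efficient for $C'$, which proves L-stability.

*Instability.* For $\rho=4^{-\nu}$, put $z_{\rho,j}:=\rho(1+j/4)$, $j=1,2,3$. Let $\omega_j\ge0$ be flat, positive at all points $z_{\rho,j}$, and zero outside the intervals $|z-z_{\rho,j}|<\rho/10$. Take $\phi_i:=-\sum_{j\ne i}\omega_j$.

Fix a small $\rho$. Let $g^t$ be obtained from $f$ by adding $-3\rho z$ to $f_3$ and $\phi_i(z)+tz$ to $f_{3+i}$. On the $z$-axis, $g^t_3(0,0,z)\le g^t_3(0,0,\rho)$ only for $z\in[\rho,2\rho]$. At each $z$, some $\phi_i$ vanishes. So $(0,0,\rho)\in M(g^t)$ for all small $t>0$.

On the other hand, each $x=(u_1,u_2,z)$ has some $u_i\le0$. If $x$ is close enough to $(0,0,\rho)$, then $g^0(u_1,u_2,z_{\rho,i})\leqq g^0(x)$, because $\phi_i(z_{\rho,i})=0$ and $\phi_j(z_{\rho,i})<0$ for $j\ne i$. Thus $M(g^0)$ misses a neighborhood of $(0,0,\rho)$. Since $\rho$ can be arbitrarily small, the perturbed problem is not L-stable at $0$.

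We now construct problems which require a high degree. Let $n=p\ge3$, $m=0$, $\bar x=0$, and $\delta=1$. Put

$$
E:=\{x\in\mathbb R^p:\langle e,x\rangle=0\},\qquad a:=e_1-e_2,\qquad\beta:=\frac1{10p}.
$$

Take a finite set $U=\{u^1,\dots,u^{p-1}\}\cup V$, with $V\ne\emptyset$, of vectors satisfying $\langle e,u\rangle=\beta$ and $u_p=0$. We require that $u^j_j=0$ for $j<p$, and that all remaining coordinates of the vectors in $U$ be positive. Choose distinct points $\xi(u)\in\mathbb R^p$, $u\in U$, with $1\le|\xi(u)|\le2$ and $\langle e,\xi(u)\rangle<0$.

For $\rho\in\{4^{-\nu}:\nu\ge1\}$, call $\rho\xi(u)$ a *satellite of scale $\rho$*. Let $X$ consist of $E$ and all satellites, and define

$$
f(x):=x\ \ (x\in E),\qquad f(\rho\xi(u)):=\rho(a-u). \tag{11}
$$

The set $X$ is closed. A satellite $y$ of scale $\rho$ satisfies $|f(y)-y|\le4\rho$, and its distance from the rest of $X$ is at least a fixed multiple of $\rho$. So $f$ is Lipschitz.

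We say that $\varphi$ *separates* if, at some scale $\rho$,

$$
\varphi_p(\rho\xi(u^j))<\varphi_p(\rho\xi(v))\qquad\text{for all }j<p,\ v\in V.
$$

**Lemma 8** *For (11), there is $\epsilon>0$ with the following properties.*

*(i) If $\|\varphi\|_1<\epsilon$, then $0\in M(f+\varphi)$.*

*(ii) If, in addition, $\varphi$ does not separate, $x\in W(f+\varphi)$, and $\|\chi\|_2\le1$, then $d(x;W(f+\varphi+t\chi))\le3pt$ for all small $t>0$.*

*Moreover, $0$ is not smoothly stable for $f$.*

**Proof** Put $Z_\rho:=E\cap\mathbb B[\rho a;2\rho/5]$. These sets lie in the disjoint shells $\rho\le|x|\le2\rho$. We first show that there is $\kappa>0$ such that

$$
\max_i(f_i(y)-f_i(x))\ge\kappa|y-x| \tag{12}
$$

for all $x,y\in X$, unless $x\in Z_\rho$ and $y$ is a satellite of scale $\rho$.

Let $h:=f(y)-f(x)$. Whenever $\langle e,h\rangle\ge0$, we have $\max_ih_i\ge|h|/(2p)$ and $\max_ih_i\ge\langle e,h\rangle/p$. This settles the case $y\in E$, and the case of two satellites of equal scale. For satellites of different scales, $h_1$ or $h_2$ is at least half the larger scale. Finally, let $y$ have scale $\rho$, let $x\in E\setminus Z_\rho$, and put $d:=\rho a-x$. Then $\max_id_i\ge|d|/(2p)>2\beta\rho$. Thus $\max_ih_i\ge\frac12\max_id_i$, while $|y-x|\le|d|+4\rho$. This proves (12).

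Let $\mu$ be the least positive coordinate of a vector in $U$. Choose $\epsilon<\min\{\kappa,\mu/(4p)\}$, and let $g=f+\varphi$ with $\|\varphi\|_1<\epsilon$. By (12), for distinct $x,y\in K$,

$$
g(y)\leqq g(x)\ \Longrightarrow\ x\in Z_\rho\text{ and }y\text{ is a satellite of scale }\rho,\text{ for some }\rho. \tag{13}
$$

This proves (i). It also proves (ii) when $x$ lies in no $Z_\rho$.

Let $x\in W(g)\cap Z_\rho$. Call an index $j$ *blocked* if some satellite $y$ of scale $\rho$ satisfies $g_j(y)=g_j(x)$ and $g_i(y)<g_i(x)$ for all $i\ne j$. Suppose that every $j$ is blocked, by $\rho\xi(w^j)$ with $w^j\in U$. Then

$$
|x_j-\rho a_j+\rho w^j_j|\le4\epsilon\rho,\qquad j=1,\dots,p.
$$

Since $x-\rho a\in E$, summation gives $\sum_jw^j_j\le4p\epsilon<\mu$. Therefore $w^j=u^j$ for $j<p$, and $|x_j-\rho a_j|\le4\epsilon\rho$ for all $j$.

For $v\in V$ and $i<p$, it follows that $g_i(\rho\xi(v))-g_i(x)\le(8\epsilon-\mu)\rho<0$. As $x\in W(g)$, we get

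$$
g_p(\rho\xi(v))\ge g_p(x)>g_p(\rho\xi(u^j)),\qquad j<p.
$$

Since $f_p$ vanishes at all satellites, $\varphi$ separates. Thus, under the hypothesis of (ii), some index $j$ is not blocked.

Put $x_t:=x+3t(pe_j-e)\in E$. Then $|x_t-x|\le3pt$, and $(g+t\chi)_i(x_t)\le g_i(x)-t$ for $i\ne j$. Each satellite $y$ of scale $\rho$ has either $g_i(y)>g_i(x)$ for some $i$, or $g_i(y)=g_i(x)$ for some $i\ne j$. In both cases, $(g+t\chi)_i(y)\ge(g+t\chi)_i(x_t)$ for small $t$. By (13) applied to $g+t\chi$, we obtain $x_t\in W(g+t\chi)$. This proves (ii).

For the last assertion, take a flat function $\phi$ which is negative at all points $\rho\xi(u^j)$ and zero on the rest of $X$. A sum of disjoint bumps with rapidly decreasing heights will do, and its $C^{k_p}$ norm can be made arbitrarily small. Set

$$
g^t:=f+\phi e_p-t\langle e,\cdot\rangle e.
$$

For small $t>0$, the satellite $\rho\xi(u^j)$ is worse than $\rho a$ in objective $j$, and $\rho\xi(v)$ is worse in objective $p$. So $\rho a\in M(g^t)$ by (13).

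Now let $x=\rho a+h$ with $h\in E$ sufficiently small. Some $h_j$ is nonnegative. If $j<p$, then $g^0(\rho\xi(u^j))\leqq g^0(x)$. If $j=p$, then $g^0(\rho\xi(v))\leqq g^0(x)$ for $v\in V$. Hence $M(g^0)$ misses a neighborhood of $\rho a$. Taking $\rho$ small and letting $t\downarrow0$ contradicts (6). □

We conclude by showing that the degree in Theorem 1 and the order in Theorem 2 must both grow linearly with $p$.

**Theorem 4** *(i) For every $p\ge3$, there is a problem with $p$ Lipschitz objectives on a closed set, and $m=0$, having a solution which is L-stable of degree $2p-3$ but not smoothly stable.*

*(ii) For every $p\ge4$, there are a closed set $X\subseteq\mathbb R^p$ and polynomial objectives $f,\tilde f:\mathbb R^p\to\mathbb R^p$ with $j^{p-2}f(0)=j^{p-2}\tilde f(0)$ such that $0$ is a local strictly efficient solution for both, but is smoothly stable only for $\tilde f$.*

**Proof** (i) Use (11), with $V$ consisting of $p$ vectors. Place the points $\xi(u)$ on the ray spanned by $-e$, so that the $p$ points $\xi(v)$ alternate with the $p-1$ points $\xi(u^j)$. If $\varphi$ separates, then $\varphi_p$ minus a suitable constant changes sign at least $2p-2$ times on this ray. So no element of $\mathcal P_{2p-3}$ separates. Lemmas 8, 3, and 7 show that $0$ is L-stable of degree $2p-3$. It is not smoothly stable by Lemma 8.

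(ii) Let $q:=p-1\ge3$, and define $u(\theta)\in\mathbb R^p$ by

$$
u_i(\theta):=\frac\beta q\Big(1-\cos\Big(\theta-\frac{2\pi i}q\Big)\Big)\quad(i\le q),\qquad u_p(\theta):=0.
$$

With $\theta_l:=\pi l/q$, take $u^j:=u(\theta_{2j})$ and $V:=\{u(\theta_{2j-1}):1\le j\le q\}$. Put $\xi(u):=a-u$. Then the map $f$ in (11) is the identity, and $0$ is not smoothly stable for it.

For a real function $\phi$, set

$$
A_\rho(\phi):=\sum_{l=1}^{2q}(-1)^l\phi\big(\rho(a-u(\theta_l))\big).
$$

If $\varphi$ separates, then $A_\rho(\varphi_p)<0$ for some $\rho$. The alternating sum annihilates trigonometric polynomials of degree less than $q$. So $A_\rho$ annihilates polynomials of degree less than $q$, and Taylor's formula gives

$$
|A_\rho(\varphi_p)|\le c\|\varphi\|_q\,\rho^q.
$$

The linear form $\ell(y):=\frac2\beta\sum_{i\le q}\cos(2\pi i/q)y_i$ satisfies $\ell(a-u(\theta))=\ell(a)+\cos\theta$. Hence $A_\rho(\ell^q)=2^{2-q}q\rho^q$.

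Fix a small $\lambda>0$, and put $\tilde f:=f+\lambda\ell^qe_p$. This map has the same derivatives as $f$ at $0$ up to order $q-1=p-2$. If $\|\varphi\|_{k_p}$ is sufficiently small, then $A_\rho(\lambda\ell^q+\varphi_p)>0$ for every $\rho$, so $\lambda\ell^qe_p+\varphi$ does not separate. By Lemmas 8, 3, and 7, the origin is smoothly stable for $\tilde f$. □
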